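# High dimensional Bernoulli distributions: the algebraic representation from a single identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontana and Semeraro mapped the class $\mathcal F_d(p)$ of $d$-dimensional Bernoulli distributions with common mean $p$ into an ideal of points, and used a Gröbner basis to show that finitely many fundamental polynomials generate the class. We derive this representation, for all $d\ge2$ and $0<p<1$, from one elementary identity. The proof needs no induction, polynomial division or Gröbner basis. We also give short proofs of two of their applications: the extremality of the type-0 distributions of the fundamental polynomials and, for rational $p\le1/2$, the construction of a distribution whose sum is minimal in the convex order.

## 1 Introduction

This paper gives a short proof of the algebraic representation of $\mathcal F_d(p)$, the class of probability mass functions (pmfs) of binary vectors $(X_1,\dots,X_d)$ whose components all have mean $p$. The class is a convex polytope (Fontana and Semeraro, 2018), with too many vertices to list when $d$ is large. Fontana and Semeraro (2024) therefore attach a multilinear polynomial to each pmf. Their main result has three parts, which we cite with the numbering of the first arXiv version.

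- The polynomial of a pmf in $\mathcal F_d(p)$ vanishes at $d$ explicit points (their Theorem 3.1).
- It is a linear combination of the *fundamental polynomials* (their Corollary 3.1).
- The whole class can be recovered from these combinations and an explicit kernel (their Proposition 3.1).

The original proof identifies the rows of a constraint matrix with evaluations of Kronecker products, by induction on $d$. It then finds a Gröbner basis of the ideal of the points and a basis of the quotient ring. A second induction computes the remainders of the monomials, and uniqueness of remainders gives the generators.

The representation has since been applied to $p=1/2$ by Mutti and Semeraro (2026) and to $d=3$ by Fontana and Semeraro (2025). The closest work we know is Section 4 of Fontana and Semeraro (2026), which extends the map for $p=1/2$ to pmfs with arbitrary means. Their Lemma 4.1 evaluates that map at the $d$ points directly, without induction. Their Theorem 4.2 uses the division algorithm to split the polynomial of a pmf into an element of the ideal and a remainder determined by the means. For the Gröbner basis and the generating property of the fundamental polynomials, they refer to the 2024 paper.

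Our contribution is to write such a splitting down explicitly at the start, as identity (3.2). It is a first-order Taylor expansion at $(1,\dots,1)$. The affine part records the errors in the margins, and the rest is visibly a combination of fundamental polynomials. Generation is then immediate, and membership in the ideal follows from it. The map, the fundamental polynomials, the type-0 construction and the kernel basis are all due to Fontana and Semeraro (2024); what we add is the shorter argument.

Section 2 fixes the notation and Section 3 proves the representation. Sections 4 and 5 treat the applications to extremal pmfs and to the convex order. Section 6 contains closing remarks.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge2$, $0<p<1$ and $c=(1-p)/p$, so that $1+c=1/p$. We write $[n]=\{1,\dots,n\}$ and $N=[d-1]$. A binary vector is identified with the set $A\subseteq[d]$ of positions of its ones, and $A^c=[d]\setminus A$. Each subset of $[d]$ is either $B$ or $B^c$ for exactly one $B\subseteq N$.

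Let $V$ be the space of real functions on the subsets of $[d]$, and let $\delta_A\in V$ be the unit mass at $A$. For $f\in V$ put

$$\mu_0(f)=\sum_A f(A),\qquad \mu_j(f)=\sum_{A\ni j}f(A),\quad j\in[d].$$

We call $f$ *balanced* if $\mu_j(f)=p\,\mu_0(f)$ for all $j\in[d]$. Thus $\mathcal F_d(p)$ is the set of balanced pmfs.

Polynomials are in the variables $x_1,\dots,x_{d-1}$, and $x^B=\prod_{j\in B}x_j$. A polynomial is *multilinear* if it is a linear combination of the $x^B$, $B\subseteq N$. We use real coefficients. If $p$ is rational, Section 3 holds word for word over $\mathbb Q$, which is the original setting. Finally, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### 2.2 The map $\mathcal H$ and the fundamental polynomials

For $B\subseteq N$ let

$$m_B=x^B,\qquad m_{B^c}=1-c-x^B. \tag{2.1}$$

In particular $m_\emptyset=1$ and $m_{[d]}=-c$. The linear map of Fontana and Semeraro (2024) is

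$$\mathcal H(f)=P_f=\sum_{A\subseteq[d]}f(A)\,m_A,\qquad f\in V.$$

They write the constant $1-c$ as $(2s-t)/s$, where $p=s/t$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^{d-1}$, and let $\mathbf c_j$ be obtained from $\mathbf 1$ by changing the $j$-th coordinate to $-c$. We denote by $\mathcal I_{\mathcal P}$ the ideal of polynomials vanishing on $\mathcal P=\{\mathbf 1,\mathbf c_1,\dots,\mathbf c_{d-1}\}$.

For $B\subseteq N$ let

$$F_B=x^B-1-\sum_{j\in B}(x_j-1). \tag{2.2}$$

This is zero if $|B|\le1$. The $F_B$ with $|B|\ge2$ are the *fundamental polynomials*.

## 3 Main results

**Theorem 3.1.** *Let $d\ge2$ and $0<p<1$. For $f\in V$ the following are equivalent:*

*(a) $f$ is balanced (for a pmf, this means $f\in\mathcal F_d(p)$);*

*(b) $P_f=\sum_{B\subseteq N,\ |B|\ge2}\big(f(B)-f(B^c)\big)F_B$;*

*(c) $P_f\in\mathcal I_{\mathcal P}$.*

*Moreover, the fundamental polynomials are a basis of the space of multilinear polynomials in $\mathcal I_{\mathcal P}$.*

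*Proof.* By (2.1) and (2.2),

$$m_B=F_B+1+\sum_{j\in B}(x_j-1),\qquad m_{B^c}=-F_B+\Big(1-\frac1p\Big)-\sum_{j\in B}(x_j-1).$$

If $\chi_j$ is the indicator of $j\in A$, both formulas read

$$m_A=\pm F_B+\Big(1-\frac{\chi_d}{p}\Big)+\sum_{j\in N}(\chi_j-\chi_d)(x_j-1), \tag{3.1}$$

with the plus sign for $A=B$ and the minus sign for $A=B^c$. Multiply by $f(A)$ and sum over $A$. Writing $\mu_j=\mu_j(f)$, we get

$$P_f=\sum_{B\subseteq N}\big(f(B)-f(B^c)\big)F_B+\Big(\mu_0-\frac{\mu_d}{p}\Big)+\sum_{j\in N}(\mu_j-\mu_d)(x_j-1). \tag{3.2}$$

(a)⇒(b). If $f$ is balanced, only the first sum in (3.2) remains.

(b)⇒(c). By (2.2), $F_B$ vanishes at every point with at most one coordinate different from $1$. Hence it vanishes on $\mathcal P$.

(c)⇒(a). Since the $F_B$ vanish on $\mathcal P$, evaluating (3.2) at $\mathbf 1$ gives $\mu_d=p\mu_0$. Evaluating at $\mathbf c_j$ then gives $\mu_j=\mu_d$.

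Finally, any multilinear polynomial $\sum_B a_Bx^B$ equals $P_f$ for $f=\sum_B a_B\delta_B$. So (c)⇒(b) shows that the fundamental polynomials span the multilinear polynomials in $\mathcal I_{\mathcal P}$. They are independent because, for $|B|\ge2$, the monomial $x^B$ occurs only in $F_B$. ∎

**Remark 1.** A multilinear polynomial is affine in each variable. It therefore vanishes on $\mathcal P$ exactly when its value and gradient vanish at $\mathbf 1$, and $F_B$ is $x^B$ minus its first-order Taylor polynomial at $\mathbf 1$. This explains why the generators do not depend on $p$.

We now pass from polynomials back to pmfs. For a multilinear $P=\sum_{B\subseteq N}a_Bx^B$, define the nonnegative vector

$$g_P=\sum_{\emptyset\ne B\subseteq N}\big(a_B^+\delta_B+a_B^-\delta_{B^c}\big)+\gamma^+\delta_\emptyset+\frac{\gamma^-}{c}\,\delta_{[d]},\qquad \gamma=a_\emptyset-(1-c)\sum_{B\neq\emptyset}a_B^-. \tag{3.3}$$

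If $P\ne0$, its normalization $f_P=g_P/\mu_0(g_P)$ is the *type-0 pmf* of $P$. Define also

$$e_B=(1-2p)\,\delta_\emptyset+p\,\delta_B+p\,\delta_{B^c},\qquad B\subseteq N.$$

**Proposition 3.1.** *Let $W$ be the linear span of the fundamental polynomials.*

1. *For $P\in W$ we have $\mathcal H(g_P)=P$. If $P\neq0$, then $f_P\in\mathcal F_d(p)$ and $\mathcal H(f_P)$ is a positive multiple of $P$.*
2. *The $e_B$, $B\subseteq N$, are a basis of $\ker\mathcal H$.*
3. *The class $\mathcal F_d(p)$ consists exactly of the pmfs of the form $g_P+\sum_B\lambda_Be_B$, with $P\in W$ and $\lambda_B\in\mathbb R$.*

*Proof.* 1. By (2.1),

$$\mathcal H(g_P)=\sum_{B\ne\emptyset}a_Bx^B+(1-c)\sum_{B\ne\emptyset}a_B^-+\gamma=P.$$

So $g_P$ is balanced by Theorem 3.1, and it is nonzero if $P$ is.

2. We have $\mathcal H(e_B)=1-2p+p(1-c)=0$. Among these vectors only $e_B$ is nonzero at $B^c$, so they are independent. If $P_f=0$, then $f-\sum_B f(B^c)e_B/p$ lies in the kernel and is supported on subsets of $N$. Its values are then the coefficients of the zero polynomial, so it is zero.

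3. By Theorem 3.1, a pmf $f$ is in $\mathcal F_d(p)$ if and only if $\mathcal H(f)=P$ for some $P\in W$. By part 1 this equation says that $f-g_P\in\ker\mathcal H$, and part 2 describes the kernel. ∎

This completes the proof of all three parts of the representation.

**Example 1.** For $d=3$ the only fundamental polynomial is $F_{\{1,2\}}=(x_1-1)(x_2-1)$. Every $f\in\mathcal F_3(p)$ therefore has

$$P_f=\big(f(\{1,2\})-f(\{3\})\big)(x_1-1)(x_2-1).$$

For $p=2/5$ and $P=-F_{\{1,2\}}$ we find $\gamma=-1/2$ and $g_P=\delta_{\{1\}}+\delta_{\{2\}}+\delta_{\{3\}}+\frac13\delta_{[3]}$. The type-0 pmf has mass $3/10$ on each singleton and $1/10$ on $[3]$.

The Gröbner basis of the original proof was not needed above. For completeness, it can be checked directly. See Cox et al. (2013) for the terminology.

**Proposition 3.2.** *The polynomials $(x_i-1)(x_i+c)$ and $(x_i-1)(x_j-1)$, for $i,j\in N$ with $i<j$ in the second family, form a Gröbner basis of $\mathcal I_{\mathcal P}$ for every monomial order.*

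*Proof.* They vanish on $\mathcal P$, and their leading monomials are all the monomials of degree two. So it suffices to show that no nonzero $P\in\mathcal I_{\mathcal P}$ has leading monomial $1$ or $x_j$. In the first case $P$ would be a nonzero constant. In the second, $P=ax_j+Q$ with $a\ne0$ and $Q$ free of $x_j$, so $P(\mathbf 1)-P(\mathbf c_j)=a/p\ne0$. ∎

## 4 Extremal pmfs from fundamental polynomials

Fontana and Semeraro (2024, Section 4) obtain the next result from a rank criterion for extremal rays. It also follows directly from Theorem 3.1(b).

**Proposition 4.1.** *If $F_B$ is a fundamental polynomial, the type-0 pmfs of $F_B$ and $-F_B$ are extremal points of $\mathcal F_d(p)$.*

*Proof.* Let $f$ be one of these pmfs and $T$ its support. It suffices to show that any $f'\in\mathcal F_d(p)$ supported in $T$ equals $f$.

By (3.3), $T$ contains neither $C$ nor $C^c$ when $C\subseteq N$, $|C|\ge2$ and $C\ne B$. By Theorem 3.1(b), $P_{f'}$ is then a multiple of $F_B$, so $P_{f'}=\lambda P_f$ for some $\lambda$.

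Again by (3.3), $T$ contains no complementary pair. So, among the $m_A$ with $A\in T$, each nonconstant one has a monomial that occurs in no other, and at most one is a (nonzero) constant. These polynomials are therefore independent. Hence $f'=\lambda f$, and $\lambda=1$ because both have mass one. ∎

## 5 Lower bounds for the convex order

Write $S\le_{cx}S'$ if $E[\phi(S)]\le E[\phi(S')]$ for all convex $\phi:\mathbb R\to\mathbb R$. Bernoulli vectors with given means and a $\le_{cx}$-minimal sum were constructed by Bernard et al. (2017, Lemma 3.1); see also Cossette et al. (2025). Theorem 5.1 of Fontana and Semeraro (2024) gives one whose polynomial has a prescribed form. Its proof matches coefficients in three cases and cuts a periodic list of variables into monomials.

We construct the pmf first and let Theorem 3.1 supply the algebra. The cyclic allocation below is a variant of their list, and a finite form of systematic sampling (Madow, 1949).

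**Theorem 5.1.** *Let $d\ge2$ and $p=s/t\le1/2$, with $s,t$ positive integers. Put*

$$\ell=\lfloor pd\rfloor,\quad r=\max\{1,\lfloor pd+p\rfloor\},\quad n=d-r,\quad u=t-s,\quad k=sn-\ell u.$$

*There are sets $B_1,\dots,B_u\subseteq[n]$, not necessarily distinct, of which $k$ have size $\ell+1$ and $u-k$ have size $\ell$, such that*

$$f^*=\frac1t\Big(s\,\delta_{[n]^c}+\sum_{i=1}^u\delta_{B_i}\Big) \tag{5.1}$$

*belongs to $\mathcal F_d(p)$ and*

$$P^*:=t\,\mathcal H(f^*)=-s\,x_1\cdots x_n+\sum_{i=1}^u x^{B_i}-(t-2s)=-sF_{[n]}+\sum_{i=1}^uF_{B_i}\in\mathcal I_{\mathcal P}. \tag{5.2}$$

*Under $f^*$, the sum $S^*=X_1+\dots+X_d$ has support $\{\lfloor pd\rfloor,\lceil pd\rceil\}$, and $S^*\le_{cx}S$ for the sum $S$ under any pmf in $\mathcal F_d(p)$. If $pd>1$, then $f^*$ is not exchangeable.*

*Proof.* We have $r\in\{\ell,\ell+1\}$, and $1\le n\le d-1$ because $pd+p<d$. Let $\rho=sd-t\ell$, so that $0\le\rho<t$ and $k=\rho-s(r-\ell)$. If $r=\ell$, then $\rho+s<t$. If $r=\ell+1$, then either $\rho\ge t-s\ge s$, or $\ell=0$ and $\rho=sd\ge s$. In each case $0\le k<u$.

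List $s$ copies of $1$, then $s$ copies of $2$, and so on up to $n$. Deal these $sn=\ell u+k$ entries cyclically into $B_1,\dots,B_u$. Since $s\le u$, the copies of each index land in $s$ different sets. The first $k$ sets receive $\ell+1$ indices and the others receive $\ell$.

Thus $f^*$ has mass $(s+u)/t=1$ and all its margins equal $s/t$. The first formula in (5.2) follows from (2.1) and $s(1-c)=2s-t$. The rest of (5.2) is Theorem 3.1.

Every set in the support of $f^*$ has size $\ell$ or $\ell+1$, and $E[S^*]=pd$. This determines the support of $S^*$. Minimality is the standard chord argument. Given a convex $\phi$, let $L$ be the affine function that agrees with $\phi$ at $\ell$ and $\ell+1$. Then $L\le\phi$ on the integers, so

$$E[\phi(S^*)]=L(pd)=E[L(S)]\le E[\phi(S)].$$

If $pd>1$, some set in the support has at least two elements. A permutation of $[d]$ carries it to a set containing both $1$ and $d$, which has mass zero by (5.1). So $f^*$ is not exchangeable. ∎

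The original statement has $a_1=t-2s$, $a_2=s$ and $h=u-k$. For non-integer $pd$, its cases 1(a) and 1(b) are $r=\ell$ and $r=\ell+1$. Its case 2 is $r=\ell=pd$, where $k=0$. When $pd+p<1$, the formula printed in case 1(a) involves $x_d$, which is not a variable of the ring; setting $x_d=1$ in it gives (5.2).

**Example 2.** For $d=7$ and $p=2/5$ we have $\ell=2$, $n=4$, $u=3$ and $k=2$. Dealing $1,1,2,2,3,3,4,4$ gives $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3\}$. Each has mass $1/5$, the set $\{5,6,7\}$ has mass $2/5$, and

$$P^*=-2x_1x_2x_3x_4+x_1x_2x_4+x_1x_3x_4+x_2x_3-1.$$

**Remark 2.** Fontana and Semeraro (2024) describe the minimal pmf as the type-0 pmf of $P^*$. This is correct exactly when no $B_i$ equals $[n]$. Otherwise the pmf must be read from (5.2) before like terms are cancelled, as in (5.1).

To see this, note from (2.1) and (3.3) that $g_P$ is the only nonnegative preimage of $P$ whose support contains no complementary pair. Let $\kappa\le s$ be the number of indices $i$ with $B_i=[n]$.

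- If $\kappa=0$, the support of $f^*$ has no complementary pair, so $f^*$ is the type-0 pmf of $P^*$.
- If $\kappa>0$ and $p=1/2$, all the $B_i$ equal $[n]$. If $\kappa>0$ and $\ell=0$, then $d=2$. In both cases $P^*=0$, which has no type-0 pmf.
- If $\kappa>0$, $p<1/2$ and $\ell\ge1$, then
$$g_{P^*}=tf^*-\kappa\big(\delta_{[n]}+\delta_{[n]^c}\big)+\kappa\,\frac{c-1}{c}\,\delta_{[d]}.$$
Under the type-0 pmf the sum takes the value $d>\ell+1$ with positive probability, so it is not minimal. This happens for $d=3$ and $p=2/5$, where $P^*=-F_{\{1,2\}}$ is the polynomial of Example 1.

No other choice of sets $B_i\subseteq N$ of the prescribed sizes avoids the last two cases. By Theorem 3.1, $P^*\in\mathcal I_{\mathcal P}$ forces (5.1) to be balanced, and hence every $B_i\subseteq[n]$. So $\kappa$ is always the number of sets of size $n$.

## 6 Conclusion

The algebraic representation of $\mathcal F_d(p)$ follows from expanding each monomial to first order at $\mathbf 1$ and summing against the pmf. The resulting identity (3.2) gives the generators, their coefficients, the vanishing on $\mathcal P$ and its converse. Since (3.2) holds for every $f\in V$, it also gives in closed form the affine remainder of a pmf with unequal means, which is the setting of Fontana and Semeraro (2026).
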